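\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bXk}{\tilde{\boldsymbol{X}}}
\newcommand{\Ho}{\mathcal{H}_0}
\newcommand{\Sh}{\hat S}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\title{Panning with a Bent Pan:\\ Sharp Error Bounds for Model-X Knockoffs\\ when the Covariate Distribution is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The model-X knockoff filter of Cand\`es, Fan, Janson and Lv controls the false discovery rate (FDR) at level $q$ for every response model and every flip-sign statistic, provided the knockoffs come from the true covariate distribution. We prove a finite-sample inequality for the same filter that drops this proviso and contains their theorem. It allows two kinds of error at once: an error of size $\mu$ in each of the $p$ variables, and an arbitrary further error of Kullback--Leibler size $K$. If selections with fewer than $d/q$ variables are discarded, the FDR is at most $q\,e^{\mu\sqrt{2\log(p/d)}}(1+2\sqrt{K/d}+4K/d)$. Nothing is discarded when $d=1$. A refined form of this bound is asymptotically attained, constants included. Unlike the existing robustness theory for general statistics, the result covers covariate models fitted to the data under analysis. For knockoffs built from a posterior draw, in a model of any dimension, the FDR exceeds $(1+\varepsilon)q$ only on a set of covariate distributions whose prior mass is exponentially small in $d$. For maximum likelihood over a finite class, we determine the asymptotic worst-case FDR exactly.

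\smallskip
\noindent\textbf{Keywords.} False discovery rate, knockoff filter, robustness, estimated covariate distribution, overfitting, relative entropy
\end{abstract}

\section{Introduction}

\subsection{A bent pan}

A geneticist who wants to know which of $p$ variants affect a disease can manufacture a knockoff for each variant, let a learning algorithm compare the two, and keep the clear winners. Cand\`es et al.\ (2018, Theorem 3.4) proved that this controls the FDR in finite samples, however the disease depends on the variants. Their theorem requires that the knockoffs be sampled using the true distribution of the covariates.

In practice she fits a model for that distribution, often to the very genotypes she is about to analyze. Two things then go wrong. First, the fitted model is slightly wrong about every variable. Second, it is a function of the data, so it may remember which member of each pair is the real one. The second defect can be fatal alone: Section~\ref{sec:sharp} gives examples in which the fitted model is virtually exact and the FDR is close to one. Cand\`es et al.\ saw good behavior in simulations with fitted models and asked for a theory. This paper determines how much the two defects can cost.

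\subsection{A peek at the results}

Let $\FDR_d$ be the FDR of knockoff+ at level $q$ when selections of fewer than $d/q$ variables are discarded. A nonempty selection always has at least $1/q$ variables, so $\FDR_1$ is the ordinary FDR. We compare the law of the data with a reference law that has \emph{swap error} at most $\mu$. For example, $\mu=\delta\sqrt n$ will do if the $n$ rows are independent and swapping one null entry with its knockoff changes probabilities by a factor of at most $e^\delta$. If the actual law is within Kullback--Leibler divergence $K$ of the reference, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro}
\FDR_d\;\le\; q\,\psi_\gamma(K/d)\;\le\; q\gamma\Bigl(1+2\sqrt{K/d}+4K/d\Bigr),
\qquad \gamma=e^{\mu\sqrt{2\log(p/d)}},
\end{equation}
for an explicit function $\psi_\gamma$. Both halves of Theorem 3.4 of Cand\`es et al.\ are the case $\mu=K=0$, $d=1$. The main consequences are these.
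\begin{itemize}
\item \emph{Models of any dimension.} Put a prior on any class of covariate distributions and build knockoffs from one posterior draw. For each response model and statistic, $\FDR_d\le(1+\varepsilon)q$ outside a set of distributions of prior mass at most $\exp\{-d\varepsilon^2/(4+4\varepsilon)\}$. This needs no unlabeled data, no sample splitting and no consistency (Theorem~\ref{thm:post}).
\item \emph{Maximum likelihood.} Choose the model by maximum likelihood among $M$ candidates, one of which is correct. Then $\FDR_d\le q\psi_1(\log M/d)$, with no exceptional set. There is a version for misspecified and infinite classes (Theorem~\ref{thm:mle}).
\item \emph{Concentration.} Under a law with swap error $\mu$, the false discovery proportion exceeds $(1+\varepsilon)q\gamma$ with probability exponentially small in $d$, even though the null signs may be dependent.
\item \emph{Sharpness.} The first inequality in \eqref{eq:intro} is asymptotically attained jointly in $\mu$ and $K$. So is the bound for maximum likelihood (Theorem~\ref{thm:sharp}).
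\end{itemize}

\subsection{Relationship with work on robustness}

\paragraph{General statistics} The standard result is that of Barber, Cand\`es and Samworth (2020). For a working model fixed independently of the data, they show that
\[
\FDR\le qe^\epsilon+\PP\Bigl(\max_{j\in\Ho}\widehat{\KL}_j>\epsilon\Bigr),
\]
where $\widehat{\KL}_j$ is the observed log-likelihood ratio for swapping the null column $j$. Their proof swaps one variable at a time. Ours extends it by swapping $k$ variables at a time for every $k$. This yields an exponential moment where theirs yields a mean, and only the former survives a change of measure. Section~\ref{sec:fixed} makes a direct comparison in their setting.

Zhang (2026) refines the one-variable bound by averaging conditional odds. He also gives a global bound, which adds to $q$ the total variation distance between the null signs and fair coins. With Pinsker's inequality this reads $q+\sqrt{K/2}$, which is vacuous once $K\ge2$. For $\mu=0$, the bound \eqref{eq:intro} tends to $q$ whenever $K=o(d)$.

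\paragraph{Models fitted to the same data} Huang and Janson (2020) obtain exact control by conditioning on a sufficient statistic, and their method is preferable when a useful one exists. Fan, Gao and Lv (2025) allow in-sample estimates and prove asymptotic control for particular feature statistics. Our bounds hold in finite samples for all flip-sign statistics and need no sufficiency.

\subsection{Relationship with other work}

For exact knockoffs, negative binomial bounds on the number of false discoveries are due to Janson and Su (2016), and bounds holding along the whole path to Katsevich and Ramdas (2020). Both rely on independent null signs, which are unavailable when $\mu>0$. Our definition of swap error is modeled on concentrated differential privacy (Bun and Steinke, 2016). Bounding the number of correctly guessed signs is also the task in one-run privacy auditing (Steinke, Nasr and Jagielski, 2023). Charging for data reuse by relative entropy follows Russo and Zou (2016). The complexity in Theorem~\ref{thm:mle} is $n$ times the index of resolvability of Barron and Cover (1991). Drawing a latent variable from its posterior before making knockoffs is an idea of Sesia, Sabatti and Cand\`es (2019) and Gimenez, Ghorbani and Zou (2019).

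\subsection{Outline of the paper}

Section~\ref{sec:problem} fixes notation. Section~\ref{sec:method} proves the main inequality, Section~\ref{sec:est} applies it to estimated covariate distributions, and Section~\ref{sec:sharp} shows that it is sharp. Section~\ref{sec:disc} lists limitations and open questions.

\section{Problem statement}\label{sec:problem}

We observe an $n\times p$ covariate matrix $\bX$ and a response vector $y$, and we generate a matrix $\bXk$ of the same size as $\bX$. The set of null variables, those with $Y$ independent of $X_j$ given $X_{-j}$, is $\Ho$. The \emph{data} are
\[
D=([\bX,\bXk],\,y,\,\hat\theta),
\]
where $\hat\theta$ is any further information available to the analyst, such as a fitted covariate model. For $T\subset\{1,\dots,p\}$, let $D_T$ be $D$ with the columns of $\bX$ and $\bXk$ indexed by $T$ exchanged. This leaves $y$ and $\hat\theta$ unchanged. For $w\in\mathbb R^p$, let $w^T$ be $w$ with the signs in $T$ reversed. Throughout, $W=W(D)\in\mathbb R^p$ is any statistic with the \emph{flip-sign property} $W(D_T)=W(D)^T$.

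Fix $q\in(0,1)$ and an offset $a\in\{0,1\}$. With $R_w(t)=\#\{j:w_j\ge t\}$ and $N_w(t)=\#\{j:w_j\le-t\}$, the filter is
\[
\tau(w)=\min\{t:\ a+N_w(t)\le qR_w(t)\},\qquad \Sh(w)=\{j:w_j\ge\tau(w)\}.
\]
Here and below $t$ ranges over the nonzero values of $|w_j|$, and $\min\emptyset=\infty$. The choice $a=1$ is knockoff+ and $a=0$ is the plain knockoff filter (Barber and Cand\`es, 2015). Put
\[
V=|\Sh\cap\Ho|,\qquad \FDP=\frac{V}{|\Sh|+(1-a)/q},\qquad m=\lfloor q|\Sh|\rfloor+1-a,
\]
with $0/0=0$. If $m=0$ then $\Sh$ is empty. Otherwise
\begin{equation}\label{eq:fdp}
\FDP\le qV/m .
\end{equation}
For an integer $1\le d\le p$, the quantity we bound is
\[
\FDR_d=\E\bigl[\FDP\cdot\one{m\ge d}\bigr].
\]
For $a=1$ this agrees with the description in the introduction. For $a=0$, $\FDR_1$ is the modified FDR of Cand\`es et al.

\section{Methodology}\label{sec:method}

In this section the law $\PP$ of $D$ is arbitrary, and $\Ho$ may be any fixed set of variables. We use two standard facts (Boucheron, Lugosi and Massart, 2013, Chapters 4 and 6).
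\begin{itemize}
\item \emph{Bounded differences.} If a function $g$ of $k$ independent variables changes by at most $c$ when any one of them is changed, then $\E e^g\le\exp(\E g+kc^2/8)$.
\item \emph{Donsker--Varadhan.} For laws $\PP,\PP^*$ and bounded $g$, $\E g\le\KL(\PP\|\PP^*)+\log\E^*e^g$.
\end{itemize}

\subsection{Nearly exchangeable laws}

\begin{definition}\label{def:swap}
A law $\PP^*$ for $D$ has \textbf{swap error at most $\mu$} if, for every $T\subset\Ho$, the law of $D_T$ under $\PP^*$ has a density $\rho_T$ with respect to $\PP^*$, and
\[
\E^*\rho_T^{\,s}\le\exp(s^2\mu^2|T|/2)\qquad\text{for all }s\ge1 .
\]
\end{definition}

Swap error zero means invariance under null swaps. Exact model-X knockoffs have this property, even conditionally on $y$ (Cand\`es et al., 2018, Lemma 3.2). Since swaps do not change $\hat\theta$, a bound on the swap error that holds conditionally on $\hat\theta$ also holds unconditionally.

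The definition asks for an exponent that is linear in $|T|$. One might expect a quadratic exponent, because errors in different variables could reinforce each other. The next lemma shows that control of single entries already rules this out.

\begin{lemma}\label{lem:entry}
Suppose that under $\PP^*$ the rows of $([\bX,\bXk],y)$ are independent and $\hat\theta$ is constant. Suppose also that, in each row, swapping one entry $j\in\Ho$ with its knockoff changes the probability of any event by a factor of at most $e^\delta$. Then $\PP^*$ has swap error at most $\delta\sqrt n$.
\end{lemma}

\begin{proof}
Fix $T\subset\Ho$ of size $k$, and fix a row. For $U\subset T$ let $\nu_U$ be the law of the row after swapping $U$. Let $\bar\nu$ be the average of these $2^k$ laws, and write $d\nu_U=e^{f_U}d\bar\nu$. Applying the swap of $U$ to the hypothesis gives $\nu_{U\triangle\{j\}}\le e^\delta\nu_U$ for $j\in T$. Hence, $\bar\nu$-almost everywhere,
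\[
|f_{U\triangle\{j\}}-f_U|\le\delta\qquad\text{and}\qquad \E_Uf_U\le\log\E_Ue^{f_U}=0,
\]
where $\E_U$ averages over a uniformly random $U\subset T$.

The swap of $U$ carries the pair $(\nu_T,\nu_\emptyset)$ to $(\nu_{U\triangle T},\nu_U)$, so the two pairs have the same likelihood ratio moments. Averaging over $U$,
\[
\int\Bigl(\frac{d\nu_T}{d\nu_\emptyset}\Bigr)^sd\nu_\emptyset=\int\E_U\,e^{g(U)}\,d\bar\nu,
\qquad g(U)=sf_{U\triangle T}+(1-s)f_U .
\]
The function $g$ has mean $\E_Uf_U\le0$. It changes by at most $(2s-1)\delta\le2s\delta$ when one element enters or leaves $U$. By bounded differences the integral is at most $\exp(ks^2\delta^2/2)$. Multiplying over the $n$ rows completes the proof.
\end{proof}

\subsection{Swapping several discoveries at once}

The next lemma is deterministic. It says that all ways of reversing $k$ negative statistics so that all $k$ are selected lead to the same threshold. The case $k=1$ underlies the argument of Barber, Cand\`es and Samworth.

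\begin{lemma}\label{lem:flip}
For every $w\in\mathbb R^p$ and $k\ge1$ there are a set $A_k(w)$ and an integer $m_k(w)\ge0$ with $|A_k(w)|\le m_k(w)+k-1$ such that, for every $T$ of size $k$,
\[
T\subset\Sh(w^T)\iff T\subset A_k(w),
\]
and in that case $m(w^T)=m_k(w)$.
\end{lemma}

\begin{proof}
Let $t_k=\min\{t:\ a+N_w(t)-k\le q(R_w(t)+k)\}$. If $t_k=\infty$, put $A_k=\emptyset$ and $m_k=0$. Otherwise put
\[
A_k=\{j:w_j\le-t_k\},\qquad m_k=\lfloor q(R_w(t_k)+k)\rfloor+1-a .
\]
The inequality defining $t_k$ gives $|A_k|=N_w(t_k)\le m_k+k-1$.

Both inclusions force $w_j<0$ for all $j\in T$, so assume this and let $v=\min_{j\in T}|w_j|$. For $t\le v$ we have $N_{w^T}(t)=N_w(t)-k$ and $R_{w^T}(t)=R_w(t)+k$. Therefore $\tau(w^T)\le v$ if and only if $t_k\le v$, and these two statements are the two inclusions. When they hold, $\tau(w^T)=t_k$ and $|\Sh(w^T)|=R_w(t_k)+k$.
\end{proof}

This bounds every factorial moment of the number of false discoveries. From now on
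\[
\Lambda=\log(p/d),\qquad \gamma=\exp\bigl(\mu\sqrt{2\Lambda}\bigr),
\]
and $h_k(m)=1/\binom{m+k-1}{k}$ for $m\ge d$, while $h_k(m)=0$ for $m<d$.

\begin{lemma}\label{lem:moments}
If $\PP^*$ has swap error at most $\mu$, then $\E^*\bigl[\binom Vk h_k(m)\bigr]\le\gamma^k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
All sums below are over sets $T\subset\Ho$ of size $k$. Swapping twice restores $D$, so $\E^*\phi(D)=\E^*[\rho_T\,\phi(D_T)]$ for every $\phi\ge0$. By the flip-sign property and Lemma~\ref{lem:flip},
\begin{equation}\label{eq:identity}
\E^*\Bigl[\binom Vk h_k(m)\Bigr]=\sum_T\E^*\bigl[\one{T\subset\Sh}\,h_k(m)\bigr]
=\E^*\Bigl[h_k(m_k)\sum_{T\subset A_k}\rho_T\Bigr],
\end{equation}
where $A_k=A_k(W)$ and $m_k=m_k(W)$. When $m_k\ge d$, the last sum has at most $1/h_k(m_k)$ terms, and $h_k(m_k)\le k!/d^k$. For $s\ge1$, H\"older's inequality then gives
\[
h_k(m_k)\sum_{T\subset A_k}\rho_T\le\Bigl(h_k(m_k)\sum_{T\subset A_k}\rho_T^{\,s}\Bigr)^{1/s}
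\le\Bigl(\frac{k!}{d^k}\sum_T\rho_T^{\,s}\Bigr)^{1/s}.
\]
There are at most $p^k/k!$ sets $T$. By Jensen's inequality, \eqref{eq:identity} is at most
\begin{equation}\label{eq:holder}
\Bigl(e^{k\Lambda}\max_T\E^*\rho_T^{\,s}\Bigr)^{1/s}\le\exp\bigl\{k(\Lambda/s+s\mu^2/2)\bigr\}.
\end{equation}
If $\mu=0$, let $s\to\infty$. If $0<\mu\le\sqrt{2\Lambda}$, take $s=\sqrt{2\Lambda}/\mu$. If $\mu>\sqrt{2\Lambda}$, take $s=1$: the left side of \eqref{eq:holder} is then at most $e^{k\Lambda}$, and $\Lambda\le\mu\sqrt{2\Lambda}$. Each case gives the bound $\gamma^k$.
\end{proof}

\subsection{FDR control}

Define
\[
I_\gamma(x)=x\log\frac x\gamma-(1+x)\log\frac{1+x}{1+\gamma},\qquad x\ge\gamma .
\]
This is the large-deviation rate of a geometric variable with mean $\gamma$. It increases from $0$ to $\infty$, and we write $\psi_\gamma:[0,\infty)\to[\gamma,\infty)$ for its inverse.

\begin{theorem}\label{thm:main}
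Let $W$ have the flip-sign property, let $\PP$ be any law for the data, and let $1\le d\le p$. Let $\PP^*$ be any law with swap error at most $\mu$ and $\KL(\PP\|\PP^*)\le K$. Then, for knockoff+ and for the plain knockoff filter,
\begin{equation}\label{eq:main}
\FDR_d\le q\,\psi_\gamma(K/d)\le q\gamma\Bigl(1+2\sqrt{K/d}+4K/d\Bigr).
\end{equation}
Moreover, for all $x\ge\gamma$,
\begin{equation}\label{eq:tail}
\PP^*(\FDP\ge qx,\ m\ge d)\le e^{-dI_\gamma(x)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $Z=V/m$ if $m\ge d$, and $Z=0$ otherwise. By \eqref{eq:fdp}, $\FDP\cdot\one{m\ge d}\le qZ$.

Fix $0\le\lambda<\log(1+1/\gamma)$. For fixed integers $V\ge0$ and $m\ge d$, let $B$ be a $\mathrm{Beta}(d,m-d)$ variable, with $B=1$ if $m=d$. Then $\E B=d/m$ and $\E B^k=\binom{d+k-1}{k}h_k(m)$. Convexity of the exponential, used twice, gives
\[
e^{\lambda dV/m}\le\E\,e^{\lambda BV}\le\E\,\{1+(e^\lambda-1)B\}^V
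=1+\sum_{k\ge1}\binom{d+k-1}{k}(e^\lambda-1)^k\binom Vk h_k(m).
\]
The last expression equals $1$ when $m<d$, so it bounds $e^{\lambda dZ}$ in all cases. Lemma~\ref{lem:moments} and the negative binomial series now give
\begin{equation}\label{eq:mgf}
\E^*e^{\lambda dZ}\le\{1-\gamma(e^\lambda-1)\}^{-d}.
\end{equation}

For $x\ge\gamma$, choose $\lambda$ by $e^\lambda=x(1+\gamma)/\{\gamma(1+x)\}$, which lies in the allowed range. Then $1-\gamma(e^\lambda-1)=(1+\gamma)/(1+x)$, and \eqref{eq:mgf} becomes
\[
\log\E^*e^{\lambda d(Z-x)}\le-dI_\gamma(x).
\]
Markov's inequality gives \eqref{eq:tail}. If $\E Z\le\gamma$, the first inequality in \eqref{eq:main} is immediate. Otherwise take $x=\E Z$. The Donsker--Varadhan inequality with $g=\lambda d(Z-x)$ gives $0\le K-dI_\gamma(x)$, that is, $\E Z\le\psi_\gamma(K/d)$.

It remains to bound $\psi_\gamma$. Since $\log v\ge1-1/v$,
\[
I_\gamma'(x)=\log\frac{x(1+\gamma)}{\gamma(1+x)}\ge\frac{x-\gamma}{x(1+\gamma)} .
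\]
Integrating and using $\gamma\ge1$,
\begin{equation}\label{eq:Ilower}
I_\gamma(x)\ge\frac{(x-\gamma)^2}{2x(1+\gamma)}\ge\frac{\varepsilon^2}{4(1+\varepsilon)}
\qquad\text{for }x=(1+\varepsilon)\gamma .
\end{equation}
Hence $I_\gamma(x)\le u$ implies $\varepsilon\le2\sqrt u+4u$.
\end{proof}

With exact knockoffs, take $\PP^*=\PP$ to be the conditional law given $y$, and take $d=1$. Then $\mu=K=0$ and the bound is $q$, which is Theorem 3.4 of Cand\`es et al. In general, known bounds on $\mu$ and $K$ give FDR control at a prescribed level $\alpha$: run knockoff+ at level $q=\alpha/\psi_\gamma(K/d)$ and report the selection if it has at least $d/q$ variables.

Because $\Ho$ is arbitrary, one may also count weak signals as false discoveries. Consider a logistic model with $0/1$ covariates and exact knockoffs. Lemma~\ref{lem:entry} applies to the set $\{j:|\beta_j|\le\delta\}$, since the log-likelihood of one response is $1$-Lipschitz in the linear predictor.

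\section{Estimated covariate distributions}\label{sec:est}

Sections~\ref{sec:post} and~\ref{sec:mle} share the following setting. The observations are i.i.d., and the law of $Y$ given $X$ is a fixed, unknown kernel that does not involve the coordinates in $\Ho$. Thus the non-null variables form a Markov blanket, as they do whenever $X$ has a positive density on a product set.

The analyst has a measurable family $\{F_\theta:\theta\in\Theta\}$ of covariate distributions, and a knockoff sampler for each. If the rows of $\bX$ really came from $F_\theta$ and sampler $\theta$ were used, the data would have swap error at most $\mu$. For exact samplers, $\mu=0$ and $\gamma=1$. She computes $\hat\theta$ from $\bX$ and runs sampler $\hat\theta$ on the same $\bX$. The statistic may depend on $\hat\theta$.

\subsection{Knockoffs from a posterior draw}\label{sec:post}

\begin{theorem}\label{thm:post}
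Let $\pi$ be a prior on a standard Borel space $\Theta$, and let $\hat\theta$ be one draw from the posterior given $\bX$. Write $\FDR_d(\theta)$ for the error rate when the true covariate distribution is $F_\theta$. For every probability measure $\nu$ on $\Theta$,
\begin{equation}\label{eq:pac}
\int\FDR_d(\theta)\,\nu(d\theta)\le q\,\psi_\gamma\bigl(\KL(\nu\|\pi)/d\bigr).
\end{equation}
Consequently, for every $x\ge\gamma$,
\begin{equation}\label{eq:most}
\pi\{\theta:\FDR_d(\theta)>qx\}\le e^{-dI_\gamma(x)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $\PP_\nu$ be the law of $D$ when the true parameter $\theta$ is drawn from $\nu$. If $\nu=\pi$, then $(\hat\theta,\bX)$ has the same law as $(\theta,\bX)$. So under $\PP_\pi$, conditionally on $\hat\theta$, the rows of $\bX$ are i.i.d.\ from $F_{\hat\theta}$. It follows that $\PP_\pi$ has swap error at most $\mu$. By data processing, $\KL(\PP_\nu\|\PP_\pi)\le\KL(\nu\|\pi)$, and Theorem~\ref{thm:main} gives \eqref{eq:pac}.

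Let $E$ be the set in \eqref{eq:most}, and suppose $\pi(E)>0$. Taking $\nu=\pi(\cdot\mid E)$ in \eqref{eq:pac} gives $x<\psi_\gamma(-\log\pi(E)/d)$, which rearranges to \eqref{eq:most}.
\end{proof}

The dimension of $\Theta$ does not appear. It may exceed both $n$ and $p$, as it does in a hidden Markov model with separate parameters at every site. For example, take exact samplers and $q=0.1$, and report only selections of at least $1000$ variables, so that $d=100$. The covariate distributions for which the FDR exceeds $0.2$ then have prior mass below $5\times10^{-8}$. The exceptional set does depend on the response model and on the statistic.

\subsection{Knockoffs from a maximum likelihood fit}\label{sec:mle}

A guarantee for \emph{every} covariate distribution is available at the price of a complexity term. Let $F$ be the true distribution, which need not belong to the family. Let $f$ and $f_\theta$ be the densities of $\bX$ under $F$ and $F_\theta$ with respect to a common measure.

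\begin{theorem}\label{thm:mle}
Let $\Theta$ be countable, let $\pi$ be a probability mass function on $\Theta$, and let $\hat\theta=\hat\theta(\bX)$ maximize $\pi(\theta)f_\theta(\bX)$. Then \eqref{eq:main} holds with
\[
K=\inf_{\theta\in\Theta}\Bigl\{\log\frac1{\pi(\theta)}+n\,\KL(F\|F_\theta)\Bigr\}.
\]
In particular, maximum likelihood over $M$ distributions that include $F$, with exact samplers, satisfies $\FDR_d\le q\,\psi_1(\log M/d)$.
\end{theorem}

\begin{proof}
Under the reference law $\PP^*$, draw $\hat\theta$ from $\pi$, then $\bX$ from $f_{\hat\theta}$, and then $(\bXk,y)$ given $(\hat\theta,\bX)$ exactly as under $\PP$. This law has swap error at most $\mu$. The two laws differ only in the distribution of $(\hat\theta,\bX)$. Its density at $(\theta,\boldsymbol x)$ is $f(\boldsymbol x)\one{\theta=\hat\theta(\boldsymbol x)}$ under $\PP$ and $\pi(\theta)f_\theta(\boldsymbol x)$ under $\PP^*$. Therefore
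\begin{equation}\label{eq:overfit}
\KL(\PP\|\PP^*)=\E\Bigl[\log\frac1{\pi(\hat\theta)}-\log\frac{f_{\hat\theta}(\bX)}{f(\bX)}\Bigr].
\end{equation}
Replacing $\hat\theta$ by any fixed $\theta$ can only increase the integrand. Now apply Theorem~\ref{thm:main}.
\end{proof}

Identity \eqref{eq:overfit} holds for any estimator $\hat\theta(\bX)$. The analyst pays for the description length of the fitted model, and is refunded the amount by which it fits the sample better than the truth does. This gives partial support to the suggestion of Cand\`es et al.\ that overfitting is benign.

As an example, consider a family indexed by $[0,1]^b$ with $\KL(F_\theta\|F_{\theta'})\le C\|\theta-\theta'\|^2$. Divide each axis into $\lceil\sqrt{nC}\rceil$ equal parts and maximize the likelihood over the centers of the cells. For every true distribution in the family,
\[
K\le b\log\lceil\sqrt{nC}\rceil+b/4 .
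\]
For homogeneous hidden Markov models on fixed finite alphabets, with probabilities bounded away from zero, one can take $C=O(p)$. Indeed, the divergence is at most that of the complete data, which is a sum over the $p$ sites. With exact samplers, $\FDR_d\le q+o(1)$ uniformly over the family, the response and the statistic as soon as $b\log(np)=o(d)$.

\subsection{A working model fixed in advance}\label{sec:fixed}

We now adopt the setting of Barber, Cand\`es and Samworth. The rows of $([\bX,\bXk],y)$ are i.i.d., and $\bXk$ is drawn without looking at $y$. Each null $j$ has a true conditional density $P_j(\cdot\mid x_{-j})$ and a working one $Q_j(\cdot\mid x_{-j})$ with the same support. The sampler is such that $(X,\tilde X)$ would be invariant under swapping $j$ if $X_j$ were drawn from $Q_j$. Put
\[
L_{ij}=\log\frac{P_j(X_{ij}\mid X_{i,-j})\,Q_j(\tilde X_{ij}\mid X_{i,-j})}{Q_j(X_{ij}\mid X_{i,-j})\,P_j(\tilde X_{ij}\mid X_{i,-j})},
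\qquad \eta=\PP\Bigl(\max_{j\in\Ho}\sum_iL_{ij}^2>\mu^2\Bigr),
\]
where $\mu\ge0$ is arbitrary. Their theorem and their concentration bound for $\widehat{\KL}_j=\sum_iL_{ij}$ together give
\[
\FDR\le q\exp\bigl(\mu^2/2+2\mu\sqrt{\log p}\bigr)+1/p+\eta .
\]

\begin{proposition}\label{prop:fixed}
In this setting, $\FDR_d\le q\exp\bigl(\mu\sqrt{2\log(p/d)}\bigr)+\eta$. If $|L_{ij}|\le\mu/\sqrt n$ almost surely for all null $j$, then the law of the data has swap error at most $\mu$, and so satisfies \eqref{eq:tail}.
\end{proposition}

The proof is in Appendix~\ref{app:fixed}. The first bound is smaller than theirs already at $d=1$, and it is free of the dimension when $d$ is proportional to $p$. It uses only single swaps, however, and its rate could also be extracted from their theorem.

The second statement is the substantive gain, because it lets the two kinds of error be combined. Suppose $M$ working models each satisfy the almost sure bound, and one is picked after looking at $(\bX,y)$, as when a shrinkage parameter is tuned. Let $\PP^*$ instead pick one uniformly at random. Then $d\PP/d\PP^*\le M$, so $\FDR_d\le q\psi_\gamma(\log M/d)$. Summing a bound on the mean over the $M$ models would give only $Mq\gamma$.

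\section{Sharpness}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
Fix $q\in(0,1)$ and $\kappa,u\ge0$. Let $x=\psi_{e^\kappa}(u)$ and suppose $qx<1$.
\begin{enumerate}
\item[(a)] There are problems satisfying the hypotheses of Theorem~\ref{thm:main}, with $d\to\infty$, $\mu\sqrt{2\log(p/d)}\to\kappa$ and $K/d\to u$, in which knockoff+ has $\FDR_d\to qx$. If $u=0$, they can be taken in the setting of Proposition~\ref{prop:fixed}, with $\eta=0$.
\item[(b)] If $\kappa=0$ and $u>0$, the same limit is attained by maximum likelihood over $M$ distributions that include the truth, with exact samplers and $\log M/d\to u$. All $M$ distributions can be taken within total variation distance $o(1)$ of the truth.
\end{enumerate}
\end{theorem}

The constructions are in Appendix~\ref{app:sharp}. They show that neither $\psi_\gamma$ nor the constant $\sqrt2$ in $\gamma$ can be improved. By part (b), the condition $\log M=o(d)$ is necessary as well as sufficient for asymptotic control at level $q$ over all classes and statistics. Part (b) also shows that accuracy of an in-sample fit is not by itself enough for FDR control.

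\section{Discussion}\label{sec:disc}

The exact FDR guarantee for model-X knockoffs is one point in a sharp two-parameter family of bounds for the unchanged filter. An error in each variable costs a factor that depends on the fraction of variables selected. A global error, including reuse of the data, is shared among the $q|\Sh|$ false discoveries that the analyst was prepared to tolerate.

\paragraph{Limitations} Theorem~\ref{thm:mle} is close to the nominal level only when the description length of the model is small compared with $q|\Sh|$. Theorem~\ref{thm:post} has no such restriction but leaves an exceptional set. The bounds are worst-case over statistics, and the extremal statistics are artificial, so a particular statistic may do much better.

\paragraph{Open questions}
\begin{itemize}
\item \emph{When is the exceptional set empty?} Symmetry or smoothness of the statistic might turn \eqref{eq:most} into a bound for every $\theta$ in large models.
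\item \emph{Are bounded odds needed?} Lemma~\ref{lem:entry} does not cover Gaussian covariates with a misspecified covariance. Proposition~\ref{prop:fixed} bounds the FDR there, but we have not proved \eqref{eq:tail}.
\end{itemize}

\section*{References}
\begin{description}
\item Barber, R.~F. and Cand\`es, E.~J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.
\item Barber, R.~F., Cand\`es, E.~J. and Samworth, R.~J. (2020). Robust inference with knockoffs. \emph{Ann. Statist.} 48, 1409--1431.
\item Barron, A.~R. and Cover, T.~M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Bun, M. and Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{Theory of Cryptography Conference}.
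\item Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80, 551--577.
\item Fan, Y., Gao, L. and Lv, J. (2025). ARK: robust knockoffs inference with coupling. \emph{Ann. Statist.} 53.
\item Gimenez, J.~R., Ghorbani, A. and Zou, J. (2019). Knockoffs for the mass: new feature importance statistics with false discovery guarantees. \emph{AISTATS}.
\item Huang, D. and Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning. \emph{Ann. Statist.} 48, 3021--3042.
\item Janson, L. and Su, W. (2016). Familywise error rate control via knockoffs. \emph{Electron. J. Stat.} 10, 960--975.
\item Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.} 48, 3465--3487.
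\item Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}.
\item Sesia, M., Sabatti, C. and Cand\`es, E.~J. (2019). Gene hunting with hidden Markov model knockoffs. \emph{Biometrika} 106, 1--18.
\item Steinke, T., Nasr, M. and Jagielski, M. (2023). Privacy auditing with one (1) training run. \emph{NeurIPS}.
\item Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.
\end{description}

\appendix

\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

Fix a null $j$. The law of a row has density $P_j(x_j\mid x_{-j})/Q_j(x_j\mid x_{-j})$ with respect to the law in which $X_j$ is drawn from $Q_j$. The latter law is invariant under swapping $j$, because $Y$ depends only on $X_{-j}$. So the law of row $i$ after the swap has density $e^{-L_{ij}}$ with respect to its law before the swap. This is Lemma 1 of Barber, Cand\`es and Samworth. The second statement now follows from Lemma~\ref{lem:entry}.

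For the first statement, note that $\rho_{\{j\}}=\exp(-\sum_iL_{ij})$ and that the swap reverses the sign of $L_{ij}$. Given the values $v_i=|L_{ij}|$, the signs of the $L_{ij}$ are therefore independent, with odds $e^{v_i}$ of being positive. For $s\ge1$,
\[
\E\bigl[\rho_{\{j\}}^{\,s}\mid v_1,\dots,v_n\bigr]=\prod_i\frac{\cosh\{(s-\frac12)v_i\}}{\cosh(v_i/2)}\le\exp\Bigl(\frac{s^2}2\sum_iv_i^2\Bigr).
\]
Let $G_j=\{\sum_iL_{ij}^2\le\mu^2\}$. This event is invariant under swapping $j$. We have $\E[\rho_{\{j\}}\mathbf 1_{G_j}]\le1$ and $\E[\rho_{\{j\}}^{\,s}\mathbf 1_{G_j}]\le e^{s^2\mu^2/2}$.

Let $V'$ count the selected nulls $j$ for which $G_j$ occurs. The proof of Lemma~\ref{lem:moments} for $k=1$ applies with $V'$ in place of $V$ and $\rho_{\{j\}}\mathbf 1_{G_j}$ in place of $\rho_{\{j\}}$. It gives $\E[V'h_1(m)]\le\gamma$. Finally, $V=V'$ outside an event of probability $\eta$, and $\FDP\le1$. Together with \eqref{eq:fdp}, this proves the claim. \qed

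\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

All covariates take values in $\{-1,1\}$. Write $\Delta_{ij}=(X_{ij}-\tilde X_{ij})/2$. This changes sign under the swap of $j$, and it equals $X_{ij}$ when $\tilde X_{ij}=-X_{ij}$. Let $\mathrm{kl}$ denote the divergence between two Bernoulli laws. Direct calculation gives
\begin{equation}\label{eq:kl}
(1+x)\,\mathrm{kl}\Bigl(\frac x{1+x}\,\Big\|\,\frac{e^\kappa}{1+e^\kappa}\Bigr)=I_{e^\kappa}(x)=u .
\end{equation}

\paragraph{Adding signals} Suppose we have $p_0$ null variables whose statistics lie in $\{-1,0,1\}$. Suppose that the numbers $N_+$ and $N_-$ of positive and negative ones satisfy
\begin{equation}\label{eq:counts}
N_+/d\to x,\qquad N_-/d\to1\qquad\text{in probability.}
\end{equation}
Choose $\epsilon_d\to0$ so slowly that, with probability tending to one, $|N_+-xd|\le\epsilon_dd$ and $1+N_-\le(1+\epsilon_d)d$.

Append $r=\lceil(1+2\epsilon_d)d/q-xd\rceil$ independent uniform covariates, each with knockoff equal to its negative. Let $Y_i=\sum_{l=1}^r2^lX_{i,p_0+l}$. The value $Y_1$ determines each $X_{1,p_0+l}$; call the decoded sign $\sigma_l(Y_1)$. The statistics $W_{p_0+l}=\sigma_l(Y_1)\Delta_{1,p_0+l}$ have the flip-sign property and all equal $1$.

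With probability tending to one, $q(N_++r)\ge(1+\epsilon_d)d\ge1+N_-$. On this event knockoff+ selects every positive statistic, $m\ge d$, and $\FDP=N_+/(N_++r)$. This ratio tends to $qx$ in probability, so $\FDR_d\to qx$. It remains to produce null variables satisfying \eqref{eq:counts}.

\paragraph{Part (a)} Let $z\to\infty$ with $d$, and put $\mu=\kappa/z$. Under $\PP^*$, the null entries are i.i.d., with odds $e^{\mu/\sqrt n}$ of being $+1$. Take $\bXk=-\bX$, which is an exact knockoff for the uniform working model. By Lemma~\ref{lem:entry}, the swap error is at most $\mu$. Define
\[
Z_j=n^{-1/2}\sum_i\Delta_{ij},\qquad W_j=\operatorname{sign}(Z_j)\,\one{|Z_j|\ge z},\qquad \alpha_\pm=\PP^*(W_j=\pm1).
\]
For fixed $z$, $Z_j$ converges in law to $\mathcal N(\mu/2,1)$ as $n\to\infty$. Let $\bar\Phi$ be the standard normal upper tail. By Mills' ratio, $\bar\Phi(z\mp\kappa/(2z))/\bar\Phi(z)\to e^{\pm\kappa/2}$ as $z\to\infty$. We may therefore let $n$ grow fast enough that $\alpha_\pm/\bar\Phi(z)\to e^{\pm\kappa/2}$.

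Put $\alpha=\alpha_++\alpha_-$ and $p_0=\lceil(1+x)d/\alpha\rceil$. Since $r=O(d)$, we have $\log(p/d)\sim z^2/2$, and hence $\mu\sqrt{2\log(p/d)}\to\kappa$.

Under $\PP$, the null columns remain independent. The law of each is multiplied by constants on $\{W_j=1\}$ and $\{W_j=-1\}$, so that these events have probabilities $\alpha x/(1+x)$ and $\alpha/(1+x)$. Then $N_+$ and $N_-$ are binomial, with means asymptotic to $xd$ and $d$, which gives \eqref{eq:counts}. By \eqref{eq:kl},
\[
\KL(\PP\|\PP^*)=p_0\,\alpha\;\mathrm{kl}\Bigl(\frac x{1+x}\,\Big\|\,\frac{\alpha_+}\alpha\Bigr)=d\,(u+o(1)).
\]
If $u=0$, then $x=e^\kappa$ and \eqref{eq:counts} already holds under $\PP^*$. In that case we take $\PP=\PP^*$, for which $|L_{ij}|=\mu/\sqrt n$.

\paragraph{Part (b)} Take $n=1$ and $p_0=\lceil(1+x)d\rceil$, and let the true distribution $F$ be uniform. Draw $\lceil e^{ud}\rceil$ independent uniform codewords $c\in\{-1,1\}^{p_0}$. Let $J(c)$ be the number of null coordinates in which $X$ agrees with $c$. These counts are independent $\mathrm{Binomial}(p_0,\frac12)$ variables.

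For $\frac12<v<1$, Cram\'er's theorem gives $\PP(J\ge vp_0)=\exp\{-p_0\,\mathrm{kl}(v\|\frac12)+o(p_0)\}$. By \eqref{eq:kl}, the expected number of codewords with $J\ge vp_0$ tends to infinity if $v<x/(1+x)$ and to zero if $v>x/(1+x)$. By independence,
\begin{equation}\label{eq:code}
\max_cJ(c)/p_0\to x/(1+x)\qquad\text{in probability.}
\end{equation}
By averaging over the code, we can fix a deterministic sequence of codes for which \eqref{eq:code} holds.

Put $\epsilon=p_0^{-2}$. Under $F_c$, the coordinates are independent, each null $X_j$ equals $c_j$ with probability $(1+\epsilon)/2$, and the other coordinates are uniform. The class consists of $F$ and all the $F_c$. Each member is within total variation distance $p_0\epsilon\to0$ of $F$.

The sampler for $F$ sets $\tilde X=-X$. The sampler for $F_c$ does the same, except that, independently for each null $j$ with $X_j=c_j$, it sets $\tilde X_j=X_j$ with probability $2\epsilon/(1+\epsilon)$. This sampler is exact for $F_c$, since $(X_j,\tilde X_j)$ takes each of the values $(1,-1)$ and $(-1,1)$ with probability $(1-\epsilon)/2$.

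The log-likelihood ratio of $F_c$ to $F$ is
\[
J(c)\log(1+\epsilon)+\{p_0-J(c)\}\log(1-\epsilon)\ \ge\ \epsilon\{2J(c)-p_0\}-p_0\epsilon^2 .
\]
It increases with $J(c)$, and it is positive when $2J(c)>p_0$. So with probability tending to one, maximum likelihood selects a codeword $\hat c$ maximizing $J$, and $\tilde X=-X$. For null $j$, put $W_j=\hat c_j\Delta_{1j}$, or $W_j=0$ if $F$ is selected. Then \eqref{eq:code} gives \eqref{eq:counts}. \qed

\medskip
The statistic in part (b) need not be told the fitted model. Add one more null covariate, uniform on a circle, and give it the statistic $0$. Let its knockoff be a rotation, in a random direction, by an angle in $(0,\pi)$ that indexes the model. This pair is exchangeable, and the distance between its two members reveals $\hat c$.

\end{document}
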